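\documentclass[11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bp}{\mathbf P}
\newcommand{\be}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ca}{\mathcal A}
\newcommand{\cb}{\mathcal B}
\newcommand{\ce}{\mathcal E}
\newcommand{\cm}{\mathcal M}
\newcommand{\cx}{\mathcal X}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{A Square-Root Threshold For The Fluid Limit Of A Non-Stationary Loss Model With Dependent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
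This note shows how far the independence of the service times can be relaxed in the many-server functional strong law of large numbers (FSLLN) for the $M_t/G/n/n$ loss model. The system starts empty, and the sequence of service times is independent of the Poisson arrivals. We prove the FSLLN for every stationary ergodic service sequence. On the other hand, merely reordering an iid sample can destroy it. If no service time moves by more than $m$ places, a deviation of fixed size from the fluid limit has probability at most $Ce^{-cn/m^2}$. For every service distribution with a density, the order $n/m^2$ of the exponent is attained for a suitable arrival rate. For these distributions, the weak law survives all such reorderings, for all arrival rates, exactly when $m=o(\sqrt n)$. For continuous service distributions and arrival rates bounded away from zero and infinity, we also identify all the limits that occur when service times are equidistributed over blocks of length $m$ with $\sqrt n\ll m\ll n$.
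\end{abstract}
\end{frontmatter}

\section{Introduction}

This note concerns the functional strong law of large numbers (FSLLN) for the $M_t/G/n/n$ loss model with arrival rate $n\la(\cdot)$, as $n\to\infty$. Chakraborty and Honnappa~\cite{CH} describe the limiting fraction of occupied servers by a non-linear Volterra equation, whose kernel is the tail $\bar F$ of the service distribution. Wang and Chakraborty~\cite{WC1,WC2} developed this description further, and extended it to every arrival process that itself obeys a FSLLN. The assumption on the arrivals is therefore as weak as one could wish, but the service times are iid throughout. The kernel $\bar F$ expresses that the \emph{admitted} jobs are a fair sample from $F$. For iid service times this is automatic, because the admission of a job is independent of its own service time. For dependent service times it is not, since the earlier service times decide whether a server is free.

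We show that Poisson arrivals enforce fair sampling by themselves, up to a sharp scale. Attach service times to the jobs in order of arrival, independently of the arrival process, and start the system empty. Our results are as follows.
\begin{enumerate}
\item[(1)] Suppose that the empirical distributions of blocks of $m$ consecutive service times are, on average, close to $F$. Then a deviation of fixed size from the usual fluid limit has probability at most $Ce^{-cn/m^2}$ (Theorem~\ref{thm:upper}). The service times may even be deterministic. In particular, the FSLLN holds for every stationary ergodic service sequence, with no mixing or moment condition (Corollary~\ref{cor:ergodic}).
\item[(2)] The exponent has the right order. For every $F$ with a density and a suitable $\la$, a lower bound $e^{-C(1+n/m^2)}$ is attained by sorting an iid sample within blocks of length at most $m$ (Theorem~\ref{thm:lower}). Thus $m=o(\sqrt n)$ is the exact condition for the weak law to survive all such reorderings. For the strong law, with no restriction on how the systems are coupled across $n$, the threshold is of order $\sqrt{n/\log n}$ (Corollary~\ref{cor:threshold}).
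\item[(3)] Let $F$ be continuous and let $\la$ be bounded away from zero and infinity. For $\sqrt n\ll m\ll n$, the attainable limits are exactly the fluid paths of an admission controller that sees the service times and rejects jobs only when the system is full (Theorem~\ref{thm:all}). The loss system itself exercises no such control, and the service times are fixed in advance.
\end{enumerate}

The proof of (1) cannot use the martingale structure of iid marks. It looks at the blocked jobs instead. They do not change the state of the system, but each of them advances the index in the service sequence. Over a short time window, and given the admissions, they essentially form a Poisson process. A forward-backward martingale decomposition shows that this randomness averages out every pattern of length $o(\sqrt n)$. For (2) and (3) we use the fact that the $i$th arrival epoch can be predicted to within $O(n^{-1/2})$. The service times can therefore be arranged so that servers are released in bursts at the start of each block. The jobs at the front of a block are then admitted, and those at the back are lost.

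\paragraph{\bf Related Literature}
Many-server fluid limits with iid general service times go back to~\cite{KR,Reed}. For loss models, the closest results are those of~\cite{CH,WC1,WC2}. We use the reflection formulation of the limit from~\cite{WC2}, and our Lemma~\ref{lem:refl} is a version of the Lipschitz estimate proved there. Pang and Whitt~\cite{PW} treat weakly dependent service times in infinite-server queues, where every job is admitted and no selection takes place. Li and Whitt~\cite{LiW} develop approximations for blocking probabilities under dependence. Classical insensitivity theory~\cite{FKAS} also allows dependent service times, but it concerns the steady state, with the sequences attached to the servers. We are not aware of an earlier fluid limit for a loss model with a general ergodic sequence attached to the arrivals, or of earlier results of type (2) or (3). Finally, Lemma~\ref{lem:davie} is a Poisson analogue of an estimate of Davie~\cite{Davie} for Brownian motion. Its proof follows the time-reversal method of~\cite{LZ,FPS}, which Shaposhnikov~\cite{Sh} applied to Davie's estimate.

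\section{Preliminaries}
We collect one deterministic lemma and two estimates for the Poisson process.

\subsection{Reflection with memory.}
Fix $T>0$. For a c\`adl\`ag function $z$ on $[0,T]$ put
$$
\|z\|_t=\sup_{s\le t}|z_s|,\qquad \Psi(z)_t=\sup_{s\le t}(z_s-1)^+ .
$$
If $z_0=0$, then by Skorokhod's lemma $b=\Psi(z)$ is the only non-decreasing c\`adl\`ag function with $b_0=0$ and $z-b\le1$ that increases only when $z-b=1$. Let $F$ be a distribution function with $F(0)=0$, and put
$$
(F*k)_t=\int_{[0,t]}k_{t-x}\,F(dx),\qquad C_F=\sum_{j\ge0}F^{*j}(T).
$$
The constant $C_F\ge1$ is the renewal function at $T$, and so it is finite.

\begin{lemma}\label{lem:refl}
For c\`adl\`ag $a$ and $y$, the equation $k=a-\Psi(a-F*k+y)$ has a unique c\`adl\`ag solution on $[0,T]$. If $k'$ is the solution for $(a',y')$, then
$$
\|k-k'\|_T\le C_F\big(2\|a-a'\|_T+\|y-y'\|_T\big).
$$
If $y=0$ and $a$ is non-decreasing with $a_0=0$, then $k$ and $a-k$ are non-decreasing.
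\end{lemma}
\begin{proof}
The map $\Psi$ is $1$-Lipschitz for each $\|\cdot\|_t$. Hence $\phi_t=\|k-k'\|_t$ satisfies $\phi\le2\|a-a'\|_T+\|y-y'\|_T+F*\phi$. Iterating gives the bound and uniqueness. In the same way, the difference between the $j$th and $(j+1)$st Picard iterates is $O(F^{*j}(T))$, which gives existence. For the last claim, start the iteration at $0$. If $k$ is non-negative and non-decreasing, so is $F*k$, and the increments of $\Psi(a-F*k)$ lie between $0$ and those of $a$. The claim therefore holds for every iterate and for the limit.
\end{proof}

\subsection{Counting processes.}
Let $Q$ be a counting process with intensity $\nu$, let $h$ be predictable with $|h|\le1$, and let $M_t=\int_0^th_s(dQ_s-\nu_sds)$. We use Bernstein's inequality in the form~\cite[Lemma 2.1]{vdG}
\begin{equation}\label{eq:bern}
\bp\Big(\|M\|_\tau\ge z,\ \int_0^\tau\nu_s\,ds\le v\Big)\le2\exp\Big(-\frac{z^2}{2(v+z)}\Big).
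\end{equation}
We also use Watanabe's theorem~\cite[Ch.~II]{Bremaud}: a counting process with a deterministic intensity is Poisson. Below, $\Pi$ is a unit rate Poisson process with epochs $\Gamma_1<\Gamma_2<\cdots$.

\begin{lemma}\label{lem:davie}
Let $0<\sigma\le\tau$, let $g:[0,\tau]\times\mathbb Z_+\to[-m,m]$ be measurable, and put
$$
Y=\int_{(\sigma,\tau]}\big[g(s,\Pi_s)-g(s,\Pi_{s-})\big]\,d\Pi_s .
$$
Then for $0<y\le m\tau$ we have
$$
\bp(|Y|>y)\le6\exp\Big(-\frac{\sigma^2y^2}{30\,m^2\tau^3}\Big).
$$
\end{lemma}
\begin{proof}
By scaling $g$ and $y$ we may take $m=1$. Write
\begin{equation}\label{eq:fb}
Y=M'-M+\int_\sigma^\tau g(s,\Pi_s)\Big(\frac{\Pi_s}{s}-1\Big)ds,
\end{equation}
where
$$
M=\int_\sigma^\tau g(s,\Pi_{s-})(d\Pi_s-ds),\qquad M'=\int_\sigma^\tau g(s,\Pi_s)\Big(d\Pi_s-\frac{\Pi_s}{s}\,ds\Big).
$$
The term $M$ is a martingale integral as in~\eqref{eq:bern}, and so is $M'$ in reversed time. Indeed, given $\Pi_\tau$, the epochs in $[0,\tau]$ are iid uniform. In the filtration generated by $\Pi_\tau$ and $\hat\Pi_v=\Pi_\tau-\Pi_{(\tau-v)-}$, the counting process $\hat\Pi$ therefore has intensity $\Pi_{\tau-v}/(\tau-v)$. Moreover, $\Pi_{\tau-v}=\Pi_\tau-\hat\Pi_{v-}$ is predictable.

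Let $z=y\sigma/(3\tau)$, so that $z\le y/3\le\tau/3$, and let $V=\sup_{s\le\tau}|\Pi_s-s|$. If $V\le z$, then $|\Pi_s/s-1|\le y/(3\tau)$ on $[\sigma,\tau]$. In that case the last term of~\eqref{eq:fb} has absolute value at most $y/3$, and $\int_\sigma^\tau\Pi_s\,ds/s\le4\tau/3$. Hence $\{|Y|>y\}$ is covered by the events $\{V>z\}$, $\{|M|>z\}$ and $\{|M'|>z,\,V\le z\}$. By~\eqref{eq:bern}, each has probability at most $2\exp(-3z^2/(10\tau))$.
\end{proof}

The next lemma is the standard small-ball bound for a random walk.

\begin{lemma}\label{lem:ball}
For $a,\eta>0$ let $G=\{|\Gamma_i-i|\le\eta m\text{ for all }i\le an\}$. There are $m_0$ and $C$, depending only on $a$ and $\eta$, such that $\bp(G)\ge e^{-C(1+n/m^2)}$ for all $n\ge1$ and $m\ge m_0$. Also, $\bp(G)\to1$ if $m/\sqrt n\to\infty$.
\end{lemma}
\begin{proof}
Consider $m^2$ consecutive steps of the walk $\Gamma_i-i$. By Donsker's theorem there is $p>0$ such that, for large $m$, with probability at least $p$ the walk stays within $\eta m/2$ of its starting point and ends on a prescribed side of it. Always prescribe the side facing the origin. Then every stretch of $m^2$ steps starts in $[-\eta m/2,\eta m/2]$, and so $\bp(G)\ge p^{\lceil an/m^2\rceil}$. The last claim follows from Kolmogorov's maximal inequality.
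\end{proof}

\subsection{Notations}
We write $\bar F=1-F$. Given an integer $m\ge1$, \emph{block} $j$ consists of the indices $(j-1)m+p$ with $1\le p\le m$, and $p$ is called the \emph{position}. The block containing $i$ is denoted by $j(i)$. The positive constants $c$ and $C$ may change from line to line, but they never depend on $n$ or $m$.

\section{Model and Results}

\subsection{Description of model.}
\begin{assumption}\label{assum}
The $n$th system has
\begin{enumerate}
\item[i.] a Poisson arrival process $A^n$ of rate $n\la$, with $\la\ge0$ locally integrable and epochs $T_1,T_2,\dots$;
\item[ii.] a sequence $S^n=(S^n_i)_{i\ge1}$ of positive service times, independent of $A^n$, where $S_i^n$ belongs to the $i$th arrival whether or not it is admitted; and
\item[iii.] $n$ servers, no waiting room, and no jobs at time $0$.
\end{enumerate}
\end{assumption}

An admitted job $i$ holds a server during $[T_i,T_i+S_i^n)$. Let $\ca$ be the set of admitted jobs, and put
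$$
K^n_t=\frac1n\#\{i\in\ca:T_i\le t\},\qquad D^n_t=\frac1n\#\{i\in\ca:T_i+S^n_i\le t\}.
$$
The fraction of occupied servers is $\rho^n=K^n-D^n$, and the scaled number of blocked arrivals is $b^n=A^n/n-K^n$.

Fix a horizon $T$ and a distribution function $F$ with $F(0)=0$, and let $\La_t=\int_0^t\la_udu$. Let $K$ be the solution in Lemma~\ref{lem:refl} for $a=\La$ and $y=0$. The \emph{fluid limit} is the pair $\rho=K-F*K$, $b=\La-K$. Equivalently, for some measurable $w$ with values in $[0,1]$,
\begin{equation}\label{eq:fluid}
\rho_t=\int_0^tw_u\bar F(t-u)\la_u\,du\le1,\qquad b_t=\int_0^t(1-w_u)\la_u\,du,\qquad\int_0^T\one_{\{\rho_t<1\}}db_t=0 .
\end{equation}

\begin{remark}
The Volterra equation in the arXiv version of~\cite{CH} has $\one_{\{\rho_{u-}<1\}}$ in place of $w_u$. A full system still admits jobs as others leave, so the indicator must be allowed fractional values when $\rho_u=1$. We follow~\cite{WC1,WC2} in using~\eqref{eq:fluid}.
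\end{remark}

Define
$$
\ce_n=\|\rho^n-\rho\|_T+\|b^n-b\|_T,\qquad e_n=\|A^n/n-\La\|_T,\qquad X^n=F*K^n-D^n .
$$
Skorokhod's lemma gives $b^n=\Psi(A^n/n-D^n)$. Thus $K^n$ is the solution in Lemma~\ref{lem:refl} for $a=A^n/n$ and $y=X^n$, and
\begin{equation}\label{eq:stab}
\ce_n\le3\|K^n-K\|_T+e_n+\|X^n\|_T\le7C_F\big(e_n+\|X^n\|_T\big).
\end{equation}

So far nothing connects $S^n$ with $F$. Let $L=\La_T+1$, and let $F_j$ be the empirical distribution function of the $m$ service times in block $j$. We define the \emph{imbalance} of $S^n$ at scale $m$ by
$$
\Delta_n(m)=\frac mn\sum_{j=1}^{\lceil nL/m\rceil}\sup_x|F_j(x)-F(x)| .
$$

\subsection{Fraction of occupied servers}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{assum} hold. For every $\ep>0$ there are $\gamma,c,C>0$, depending only on $\la,F,T$ and $\ep$, such that for all $n,m\ge1$,
$$
\bp\big(\ce_n>\ep,\ \Delta_n(m)\le\gamma\big)\le Ce^{-cn/m^2}.
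$$
\end{theorem}

\begin{proof}
Let $\gamma=\min(1,\ep/(84C_F))$. By conditioning on $S^n$, we may assume that it is deterministic with $\Delta_n(m)\le\gamma$. We write $S_i$ for $S_i^n$. Choose an integer $N$ so large that, with $\theta=T/N$, we have $(L+1)F(\theta)\le\gamma$, and $\La$ increases by at most $\gamma$ on every subinterval of $[0,T]$ of length at most $2\theta$. We may assume $m\le\gamma n/N$, since otherwise $n/m^2\le N^2/\gamma^2$ and the claim holds for large $C$. By~\eqref{eq:bern}, $\bp(e_n>\gamma)\le2e^{-cn}$. On $\{e_n\le\gamma\}$ we have $A^n_T\le nL$.

\medskip\noindent\emph{Step 1: time windows.}
For $1\le l\le N$ let $W_l=((l-1)\theta,l\theta]$. Let $\cx=\{0,\theta,\dots,(N+1)\theta\}$, and put
$$
Z_l(x)=\sum_{i\in\ca:\,T_i\in W_l}\big(\one_{\{S_i\le x\}}-F(x)\big),\qquad Z=\frac1n\sum_{l=1}^N\max_{x\in\cx}|Z_l(x)| .
$$
Note that $Z_l(x)=0$ for $x\le0$. If $t\le T$ lies in $[k\theta,(k+1)\theta)$ and $T_i\in W_l$, then $(k-l)\theta\le t-T_i\le(k-l+2)\theta$. Consequently
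$$
(F*K^n)_{t-2\theta}-Z\le D^n_t\le(F*K^n)_{t+2\theta}+Z,
$$
where $K^n$ is taken to be zero before time $0$ and constant after time $T$. The increments of $K^n$ over intervals of length $2\theta$ are at most $\gamma+2e_n$, and hence so are those of $F*K^n$. Therefore
\begin{equation}\label{eq:X}
\|X^n\|_T\le Z+\gamma+2e_n .
\end{equation}

\noindent\emph{Step 2: reduction to blocked jobs.}
Let $\xi_i(x)=\one_{\{S_i\le x\}}-F_{j(i)}(x)$ and $H_k(x)=\sum_{i\le k}\xi_i(x)$. Since $|\xi_i|\le1$ and $H_k$ vanishes when $m$ divides $k$, we have $|H_k|\le m$. On $\{e_n\le\gamma\}$, replacing the summands of $Z_l(x)$ by $\xi_i(x)$ changes $Z$ by at most $\Delta_n(m)\le\gamma$. The sum of $\xi_i(x)$ over \emph{all} arrivals in $W_l$ has absolute value at most $2m$. At a further cost of $2Nm/n\le2\gamma$, we may thus sum over the blocked jobs instead of the admitted ones.

We now introduce a \emph{frozen} system on $W_l$. It starts with the jobs present in the real system at time $(l-1)\theta$, and these leave at their true departure times. It receives the same arrivals, but the jobs it admits during $W_l$ never leave. The map $q\mapsto\min(q+1,n)$ is monotone, so the frozen occupancy is never below the real one. Hence the set $\cb_l$ of jobs blocked by the frozen system contains the set of jobs really blocked in $W_l$. Comparing the two occupancies at time $l\theta$ shows that the difference of these sets is no larger than the number of jobs that both enter and leave the real system during $W_l$. Such jobs have $S_i\le\theta$, and
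$$
\#\{i\le nL:S_i\le\theta\}\le(nL+m)F(\theta)+n\Delta_n(m)\le2\gamma n .
$$
With $Y_l(x)=\sum_{i\in\cb_l}\xi_i(x)$, we obtain on $\{e_n\le\gamma\}$ that
\begin{equation}\label{eq:Z}
Z\le5\gamma+\frac1n\sum_{l=1}^N\max_{x\in\cx}|Y_l(x)| .
\end{equation}

\noindent\emph{Step 3: the blocked jobs are conditionally Poisson.}
Fix $l$ and $x$, and condition on the arrivals up to $s=(l-1)\theta$. The departure times in the frozen system are now deterministic. Take two independent Poisson processes $A'$ and $A''$ of rate $n\la$ on $W_l$. Feed the frozen system with $A'$, and let $\Phi$ be the set of times at which it would refuse an arrival. This set is predictable and depends only on $A'$.

The counting process with increments $\one_{\Phi^c}dA'+\one_\Phi dA''$ has intensity $n\la$. By Watanabe's theorem, we may take it to be the arrival process on $W_l$. With this input, the frozen system admits exactly the points of $A'$ outside $\Phi$, and it blocks exactly the points of $A''$ in $\Phi$.

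Condition further on $A'$. The number of jobs blocked in $(s,u]$ can then be written as $\Pi_{\psi(u)}$, where $\Pi$ is a unit rate Poisson process and
$$
\psi(u)=n\int_s^u\one_\Phi(r)\la_r\,dr\le nL
$$
is deterministic. For $v\le\psi(l\theta)$, let $\iota(v)$ be $A^n_s$ plus the number of frozen admissions up to time $\inf\{u\ge s:\psi(u)\ge v\}$. This function is deterministic as well. The blocked job corresponding to a jump of $\Pi$ at $v$ has index $\iota(v)+\Pi_v$. Hence
$$
Y_l(x)=\int_{(0,nL]}\big[g(v,\Pi_v)-g(v,\Pi_{v-})\big]d\Pi_v,
$$
where $g(v,k)=H_{\iota(v)+k}(x)$ for $v\le\psi(l\theta)$, and $g(v,k)=0$ otherwise.

Let $\sigma=\gamma n/N$. The jumps in $(0,\sigma]$ contribute at most $\Pi_\sigma$ in absolute value, and $\bp(\Pi_\sigma>2\sigma)\le2e^{-\sigma/4}$. For the remaining jumps we apply Lemma~\ref{lem:davie} with $\tau=nL$ and $y=\sigma$. The resulting bound does not depend on the conditioning, so
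$$
\bp\big(|Y_l(x)|>3\gamma n/N\big)\le Ce^{-cn/m^2}.
$$

Now take a union bound over the $N(N+2)$ pairs $(l,x)$. Outside an event of probability $Ce^{-cn/m^2}$ we have $e_n\le\gamma$, then $Z\le8\gamma$ by~\eqref{eq:Z}, and then $\|X^n\|_T\le11\gamma$ by~\eqref{eq:X}. Finally,~\eqref{eq:stab} gives $\ce_n\le84C_F\gamma\le\ep$.
\end{proof}

\begin{corollary}\label{cor:ergodic}
Let Assumption~\ref{assum} hold, with all systems defined on one probability space.
\begin{enumerate}
\item[(i)] If $m_n=o(\sqrt n)$ and $\Delta_n(m_n)\to0$ in probability, then $\ce_n\to0$ in probability.
\item[(ii)] If $m_n=o(\sqrt{n/\log n})$ and $\Delta_n(m_n)\to0$ almost surely, then $\ce_n\to0$ almost surely.
\item[(iii)] If $S^n_i=S_i$ for a stationary ergodic sequence $(S_i)$ with marginal $F$, then $\ce_n\to0$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is immediate, and (ii) follows from the Borel--Cantelli lemma. For (iii), fix $m$. The blocks form a stationary sequence, so by Birkhoff's theorem $\Delta_n(m)$ converges almost surely to a limit $V_m$ with $\be V_m=L\,\be\sup_x|F_1(x)-F(x)|$. The Glivenko--Cantelli theorem for ergodic sequences gives $\be V_m\to0$ as $m\to\infty$. Thus $\inf_mV_m=0$ almost surely.

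Given $\ep$ and the corresponding $\gamma$, there is therefore almost surely some $m$ with $\Delta_n(m)\le\gamma$ for all large $n$. For each fixed $m$, the events in Theorem~\ref{thm:upper} have summable probabilities. Hence $\limsup_n\ce_n\le\ep$ almost surely.
\end{proof}

\begin{remark}\label{rem:poisson}
For iid service times, a FSLLN for the arrivals is enough~\cite{WC2}. It is not enough in (iii). Let $T_i=i/(2n)$, and let $S_i$ alternate between $1$ and $2$, starting with a fair coin toss. The first $n$ jobs fill the system. Job $i$ leaves at the arrival epoch of job $i+2n$ or $i+4n$, which has the same service time and, by our convention, takes over the server. Each server thus keeps its service time forever, and $\lim_nK^n_t=3t/4+O(1)$. In contrast,~\eqref{eq:fluid} gives $\frac32K_t\le\int_0^{t+2}\rho_udu\le t+2$.
\end{remark}

\subsection{Sharpness of the threshold}
Call $S^n$ an \emph{$m$-rearrangement} if $S^n_i=S_{\pi(i)}$, where $(S_k)$ is an iid sample from $F$, $\pi$ is a permutation of the positive integers with $|\pi(i)-i|\le m$ for all $i$, and the pair $((S_k),\pi)$ is independent of $A^n$. The permutation may depend on the sample.

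\begin{theorem}\label{thm:lower}
Let Assumption~\ref{assum} hold.
\begin{enumerate}
\item[(a)] For all $\la,F,T$ and $\ep>0$ there are $c,C>0$ such that, for all $n,m\ge1$, every $m$-rearrangement satisfies $\bp(\ce_n>\ep)\le Ce^{-cn/m^2}$.
\item[(b)] Let $F$ have a density. There are an arrival rate $\la=\la_0\one_{[0,t_1]}$ and positive constants $T,\ep,C,n_0$ such that, for all $n\ge n_0$ and $m\ge1$, some $m$-rearrangement satisfies
$$
\bp\big(\|\rho^n-\rho\|_T>\ep\big)\ge e^{-C(1+n/m^2)} .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use blocks of length $Mm$ for a large fixed integer $M$. We may assume $Mm\le n$, since otherwise $n/m^2\le M^2$. Each block of $S^n$ shares all but at most $2m$ entries with the same block of $(S_k)$. Hence $\Delta_n(Mm)\le\Delta^0+2(L+1)/M$, where $\Delta^0$ is the imbalance of $(S_k)$ at this scale. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\be\Delta^0\le2(L+1)/\sqrt M$. Also, $\Delta^0$ depends on at most $(L+1)n$ independent variables, and each of them can change it by at most $1/n$. For large $M$, McDiarmid's inequality therefore gives $\bp(\Delta_n(Mm)>\gamma)\le e^{-cn}$. Now apply Theorem~\ref{thm:upper}.

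\medskip\noindent(b) \emph{Step 1: the arrival rate.}
Choose $t_0$ with $F(t_0)=1/2$, and rescale time so that $\int_0^{t_0}\bar F(x)dx=1$. Choose $h\in(0,1)$ with $F(2h)\le0.01$ and $F(t_0+h)\le0.51$. Put
$$
t_1=t_0+h,\qquad\la=\one_{[0,t_1]},\qquad T=t_0+t_1,\qquad\ep=h/20,\qquad\beta=\int_0^{t_0}\bar F(T-u)\,du .
$$
The fluid limit has $w=1$ on $[0,t_0]$ and $\rho_{t_0}=1$. Since $\rho_{t_1}\le1$ and $K$ is $1$-Lipschitz,
$$
K_{t_1}-K_{t_0}\le(F*K)_{t_1}-(F*K)_{t_0}\le hF(t_1)\le0.51h .
$$
For $u\le t_1$ we have $\bar F(T-u)\le1/2$. Therefore
\begin{equation}\label{eq:fluidT}
\rho_T\le\beta+0.255h .
\end{equation}

Let $m_0$ be a large constant. With probability $e^{-nt_1}$ there are no arrivals, and then $\|\rho^n-\rho\|_T=1$. This settles the case $m<m_0$. If $m>\sqrt n$, we can use a $\lfloor\sqrt n\rfloor$-rearrangement. We may thus assume $m_0\le m\le\sqrt n$. Put $\delta=m/n$. All limits below are as $n\to\infty$, uniformly in such $m$.

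\medskip\noindent\emph{Step 2: the rearrangement.}
Call block $j$ \emph{early} if $j\delta\le t_0-0.01h$, and \emph{late} if $[(j-1)\delta,j\delta]\subset[t_0,t_1]$. Let $J_0$ be the number of early blocks. The number of late blocks is $(h+o(1))/\delta$. Put $y_k=\lceil S_k/\delta\rceil-S_k/\delta\in[0,1)$. Sort each early block by increasing $y_k$, sort each late block by decreasing $S_k$, and leave the other blocks unchanged.

Give the entry $S_k$ of early block $j$ the \emph{label} $l_k=j-1+\lceil S_k/\delta\rceil$. If its position after sorting is $p_k$, then its new index $i=(j-1)m+p_k$ satisfies
\begin{equation}\label{eq:nominal}
i/n+S_k=l_k\delta+(p_k/m-y_k)\delta .
\end{equation}
Call the entry \emph{well placed} if $|p_k/m-y_k|\le0.01$. Since $F$ has a density, the non-zero Fourier coefficients of the law of $y_k$ tend to zero as $\delta\to0$, by the Riemann--Lebesgue lemma. The distribution function $q$ of $y_k$ thus satisfies $\sup_{y\in[0,1]}|q(y)-y|\to0$. Given $S_k$, the variable $p_k-1$ is binomial with parameters $m-1$ and $q(y_k)$. So, for large $m_0$ and $n_0$, the conditional probability given $S_k$ that the entry is not well placed is at most $10^{-4}$.

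\medskip\noindent\emph{Step 3: typical samples.}
Call the late block $l+1$ \emph{good} if at least $0.45m$ well placed early entries have label $l$, and at least $0.45m$ of its own entries exceed $t_1$. The number of early entries with label $l$ is a sum of independent indicators with mean
$$
m\big[F(l\delta)-F((l-J_0)\delta)\big]\in[0.49m,\,m],
$$
because $l\delta\ge t_0$ and $(l-J_0)\delta\le2h$. The expected number of these entries that are not well placed is at most $10^{-4}m$. The number of entries of block $l+1$ exceeding $t_1$ is binomial with mean at least $0.49m$. For large $m_0$, the inequalities of Chebyshev and Markov show that each late block is good with probability at least $0.99$. Hence, with probability at least $0.9$,
\begin{enumerate}
\item[(E1)] at least nine tenths of the late blocks are good.
\end{enumerate}
Consider two further properties of the sample:
\begin{enumerate}
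\item[(E2)] $\#\{k\le i+m:S_k>(i-k)/n-2\delta\}<n$ for every $i\le J_0m$;
\item[(E3)] $\#\{k\le J_0m:S_k>T-k/n+2\delta\}\ge n(\beta-0.02h)$.
\end{enumerate}
Each count in (E2) has mean at most $n\int_0^{t_0-0.01h}\bar F(x)dx+O(m)\le n(1-0.005h+o(1))$. The count in (E3) has mean at least $n(\beta-0.01h-o(1))$. By Hoeffding's inequality and a union bound, (E2) and (E3) hold with probability tending to one. The event $E$ that (E1)--(E3) all hold thus has probability at least $1/2$ for large $n$.

\medskip\noindent\emph{Step 4: punctual arrivals.}
Realize the arrivals as the points $\Gamma_i/n$ that lie in $[0,t_1]$. Let $G$ be the event of Lemma~\ref{lem:ball} with $a=t_1$ and $\eta=0.01$. It is independent of $E$, and we work on $E\cap G$. The job carrying $S_k$ arrives within $1.01\delta$ of time $k/n$. By (E2), all jobs of the early blocks are admitted. By (E3), at least $n(\beta-0.02h)$ of them are in service at time $T$.

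Let $l+1$ be a good late block. By~\eqref{eq:nominal}, at least $0.45m$ jobs leave during $[(l-0.02)\delta,(l+0.02)\delta]$. Consider a job $i=lm+p$ with $0.03m<p<0.42m$. It arrives after this interval and before $t_1$. The jobs arriving in $[(l-0.02)\delta,T_i)$ have indices in $[lm-0.03m,i)$, so there are fewer than $0.45m$ of them. Job $i$ therefore finds a free server. It arrives after $t_0$, and its service time exceeds $t_1$ because of the sorting. Hence it is in service at time $T$.

Each good block supplies at least $0.38m$ such jobs. For large $n$, it follows that
$$
\rho^n_T\ge\beta-0.02h+0.38\cdot0.9\,(h+o(1))\ge\beta+0.32h .
$$
By~\eqref{eq:fluidT}, $\rho^n_T-\rho_T>\ep$ on $E\cap G$. Since $\bp(E\cap G)\ge\bp(G)/2$, Lemma~\ref{lem:ball} gives the claim.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $F$ have a density, and let $(m_n)$ be a sequence of positive integers.
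\begin{enumerate}
\item[(i)] We have $\|\rho^n-\rho\|_T\to0$ in probability for all $\la$, all $T$ and all $m_n$-rearrangements if and only if $m_n=o(\sqrt n)$.
\item[(ii)] If $m_n=o(\sqrt{n/\log n})$, the convergence is almost sure, however the systems are coupled. There is $C_0$ such that, if $m_n\ge C_0\sqrt{n/\log n}$ for all large $n$, almost sure convergence fails for some $\la$, some $T$ and some mutually independent systems with $m_n$-rearranged service times.
\end{enumerate}
\end{corollary}
\begin{proof}
The positive statements follow from Theorem~\ref{thm:lower}(a) and the Borel--Cantelli lemma. If $m_n$ is not $o(\sqrt n)$, the lower bound in Theorem~\ref{thm:lower}(b) does not tend to zero. If $m_n^2\ge Cn/\log n$, with $C$ the constant in that bound, then the bound is at least $e^{-C}/n$. The second Borel--Cantelli lemma then applies.
\end{proof}

\subsection{Fluid limits above the threshold}
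A \emph{selection} is a measurable function $\alpha:[0,T]\times(0,\infty)\to[0,1]$. We read $\alpha(u,x)$ as the admitted fraction of the jobs that arrive at time $u$ with service time $x$. Put
$$
K^\alpha_t=\int_0^t\!\!\int\alpha(u,x)F(dx)\la_udu,\qquad D^\alpha_t=\int_0^t\!\!\int_{(0,t-u]}\alpha(u,x)F(dx)\la_udu,
$$
and let $\rho^\alpha=K^\alpha-D^\alpha$ and $b^\alpha=\La-K^\alpha$. By Fubini's theorem, these functions are Lipschitz when $\la$ is bounded. Call $\alpha$ \emph{feasible} if $\rho^\alpha\le1$ and $\int_0^T\one_{\{\rho^\alpha_t<1\}}db^\alpha_t=0$. Equation~\eqref{eq:fluid} is the case in which $\alpha$ does not depend on $x$.

\begin{theorem}\label{thm:all}
Let Assumption~\ref{assum} hold. Suppose that $F$ is continuous and that $0<\la_*\le\la\le\la^*<\infty$ on $[0,T]$. Let $m_n\to\infty$ with $m_n=o(n)$.
\begin{enumerate}
\item[(a)] Let $S^n$ be deterministic with $\Delta_n(m_n)\to0$. Almost surely, every subsequence of $(\rho^n,b^n)$ has a further subsequence that converges uniformly to $(\rho^\alpha,b^\alpha)$ for some feasible $\alpha$.
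\item[(b)] For every feasible $\alpha$ there are deterministic $S^n$ with $\Delta_n(m_n)\to0$ and the following property. For each $\ep>0$ there is $C$ such that, for all large $n$,
$$
\bp\big(\|\rho^n-\rho^\alpha\|_T+\|b^n-b^\alpha\|_T\le\ep\big)\ge e^{-C(1+n/m_n^2)} .
$$
If $m_n/\sqrt n\to\infty$, this probability tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $m=m_n$.

(a) By~\eqref{eq:bern} and the Borel--Cantelli lemma, $e_n\to0$ almost surely. When $e_n\le1$, the quantity $\frac1n\#\{i:T_i\le t,\ S_i^n\le x\}$ is within $\Delta_n(m)+m/n+e_n$ of $\La_tF(x)$ for $t\le T$. So the measure with mass $1/n$ at each point $(T_i,S_i^n)$, $T_i\le T$, converges weakly to $\la_udu\,F(dx)$. Its restrictions to the admitted jobs are therefore tight, and each of their limit points has the form $\alpha(u,x)\la_udu\,F(dx)$ for a selection $\alpha$.

The lines $u=t$ and $u+x=t$ are null sets for this limit. Along the corresponding subsequence, $K^n\to K^\alpha$ and $D^n\to D^\alpha$ pointwise. The convergence is uniform, since the functions are monotone and the limits are continuous. Thus $\rho^\alpha\le1$. On a compact interval where $\rho^\alpha<1$, eventually $\rho^n<1$ and $b^n$ is constant. Hence $\alpha$ is feasible.

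\medskip\noindent(b) \emph{Step 1: the service times.}
The values of $\la$ after $T$ play no role, so we set them equal to $\la_*$. We also set $\alpha=0$ after $T$. Define $s_j$ by $n\La_{s_j}=jm$, and let $I_j=(s_{j-1},s_j]$. Each $I_j$ has length at most $\delta=m/(n\la_*)$. Let $J=\lfloor n\La_T/m\rfloor$.

For each $j\le J$, independently draw $m$ triples $(U,S,\chi)$ as follows. The variable $U$ has density $n\la/m$ on $I_j$, the variable $S$ has law $F$ and is independent of $U$, and given both, $\chi$ is Bernoulli with mean $\alpha(U,S)$. Assign these triples to the indices of block $j$, placing those with $\chi=1$ first. For $i\le Jm$, define the label $l(i)\ge j(i)$, the nominal arrival time $t_i$ and the service time by
$$
U_i+S_i\in I_{l(i)},\qquad n\La_{t_i}=i-1,\qquad S^n_i=s_{l(i)}-t_i>0 .
$$
For $i>Jm$ let the $S_i^n$ be iid with law $F$. We have $|S^n_i-S_i|\le2\delta$ for $i\le Jm$. As $F$ is uniformly continuous and $m\to\infty$, it follows that $\be\Delta_n(m)\to0$.

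Let $\ca^*=\{i\le Jm:\chi_i=1\}$ be the set of jobs that we intend to be admitted. Uniformly on $[0,T+1]$ and in probability,
\begin{equation}\label{eq:target}
\frac1n\#\{i\in\ca^*:U_i\le t\}\to K^\alpha_t,\qquad\frac1n\#\{i\in\ca^*:U_i+S_i\le t\}\to D^\alpha_t .
\end{equation}
Indeed, the means converge, the variances are $O(1/n)$, and the functions are monotone with continuous limits.

\medskip\noindent\emph{Step 2: discretization of the fluid path.}
For $j\le J$, let $k^*_j$ and $d^*_j$ count the $i\in\ca^*$ with $j(i)=j$ and with $l(i)=j$, respectively. Their means are
$$
\bar k_j=n\big(K^\alpha_{s_j}-K^\alpha_{s_{j-1}}\big),\qquad\bar d_j=n\big(D^\alpha_{s_j}-D^\alpha_{s_{j-1}}\big).
$$
Set $d^*_0=\bar d_0=0$, $\bar z_j=n(1-\rho^\alpha_{s_j})$ and $\zeta_j=\min(\bar z_j,m-\bar k_j)\ge0$. Then $\bar v_j:=\bar z_{j-1}+\bar d_j=\bar z_j+\bar k_j$ satisfies
\begin{equation}\label{eq:fluidrec}
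\min(m,\bar v_j)=\bar k_j+\zeta_j,\qquad(\bar v_j-m)^+=\bar z_j-\zeta_j .
\end{equation}
Put
$$
R_j=|k^*_j-\bar k_j|+|d^*_{j-1}-\bar d_j|+2\zeta_j,\qquad R=\sum_{j=1}^JR_j .
$$
We claim that $\be R=o(n)$.

First, $k^*_j$ and $d^*_j$ are sums of independent indicators, so their variances are at most their means. By the Cauchy--Schwarz inequality, $\sum_j\be(|k^*_j-\bar k_j|+|d^*_j-\bar d_j|)\le2J\sqrt m=o(n)$.

Second, let $\phi$ be the derivative of $D^\alpha\circ\La^{-1}$ on $[0,\La_T]$, extended by zero. Then $\sum_j|\bar d_j-\bar d_{j-1}|\le n\|\phi-\phi(\cdot-m/n)\|_{L^1}=o(n)$.

Third, if $\zeta_j>0$ then $b^\alpha$ increases on $I_j$. By feasibility, $I_j$ then meets the closed set $\Sigma=\{t\le T:\rho^\alpha_t=1\}$, and so $\zeta_j\le\bar z_j\le n\int_{I_j}|\dot\rho^\alpha_u|du$. Thus
$$
\sum_j\zeta_j\le n\int_0^T|\dot\rho^\alpha_u|\,\one_{\{\operatorname{dist}(u,\Sigma)\le\delta\}}\,du=o(n),
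$$
because $\dot\rho^\alpha=0$ almost everywhere on $\Sigma$. This proves the claim.

We now fix a realization for each $n$, in such a way that $\Delta_n(m)\to0$, $R=o(n)$, and~\eqref{eq:target} holds uniformly. These are the required deterministic sequences.

\medskip\noindent\emph{Step 3: the real system under punctual arrivals.}
Write $n\La_{T_i}=\Gamma_i$. Let $G$ be the event of Lemma~\ref{lem:ball} with $a=L$ and a small $\eta$, and work on $G$. Let $r=\lceil4\eta m\la^*/\la_*\rceil$. For small $\eta$ and large $n$ we have $r\le5\eta m\la^*/\la_*<m/2$.

For $i\le Jm$ we have $|T_i-t_i|\le2\eta\delta$. If job $i$ is admitted, it leaves at time $s_{l(i)}+T_i-t_i$. The image of this time under $n\La$ is within $2\eta m\la^*/\la_*$ of $l(i)m$. Consequently, a job of block $j\le J$ in a position $p$ with $r<p\le m-r$ finds in service exactly those earlier admitted jobs whose label is at least $j$.

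Let $k_j$ and $d_j$ count the admitted $i\le Jm$ with $j(i)=j$ and with $l(i)=j$. Put $d_0=0$, $z_0=n$, $v_j=z_{j-1}+d_{j-1}$ and $z_j=v_j-k_j$. Then
$$
v_j=n-\#\{i\in\ca:j(i)<j\le l(i)\}\ge0 .
$$
Suppose that $r'$ of the first $r$ jobs of block $j$ are admitted. For $r<p\le m-r$, the job in position $p$ is then admitted if and only if $p\le v_j+r-r'$. So the set of admitted positions differs from $\{1,\dots,\min(m,v_j)\}$ in at most $3r$ places. Let $\cm$ be the symmetric difference of $\ca\cap[1,Jm]$ and $\ca^*$. Since $\ca^*$ occupies the first $k_j^*$ positions of block $j$, we get
\begin{equation}\label{eq:realrec}
\#\{i\in\cm:j(i)=j\}\le|\min(m,v_j)-k^*_j|+3r,\qquad|z_j-(v_j-m)^+|\le3r .
\end{equation}

\noindent\emph{Step 4: comparison.}
For all real $v$ and $\bar v$,
$$
|\min(m,v)-\min(m,\bar v)|+|(v-m)^+-(\bar v-m)^+|=|v-\bar v| .
$$
Combine this with~\eqref{eq:fluidrec},~\eqref{eq:realrec} and the bound $|d_{j-1}-d^*_{j-1}|\le\#\{i\in\cm:l(i)=j-1\}$. The result is
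$$
\#\{i\in\cm:j(i)=j\}+|z_j-\bar z_j|\le\#\{i\in\cm:l(i)=j-1\}+|z_{j-1}-\bar z_{j-1}|+6r+R_j .
$$
Summing, and using $z_0=\bar z_0$, we find that
\begin{equation}\label{eq:mismatch}
\#\{i\in\cm:j(i)\le j\le l(i)\}\le6rJ+R\qquad\text{for every }j\le J .
\end{equation}
Fix an integer $N$, and apply~\eqref{eq:mismatch} with $j=\lceil qJ/N\rceil$ for $q=1,\dots,N$. A job of $\cm$ that is never counted has $l(i)-j(i)+1\le J/N$, and hence $S_i^n\le J\delta/N\le\La_T/(N\la_*)$. Therefore
$$
\frac{\#\cm}{n}\le30N\eta\La_T\frac{\la^*}{\la_*}+\La_TF\Big(\frac{\La_T}{N\la_*}\Big)+o(1).
$$
Choose first $N$ large and then $\eta$ small. For large $n$, this makes $\#\cm\le\ep n/4$ on $G$.

On $G$ we also have $e_n=O(m/n)$, and at most $2m$ jobs beyond block $J$ arrive by time $T$. For $i\le Jm$, the times $T_i$ and $T_i+S^n_i$ are within $2\delta$ of $U_i$ and $U_i+S_i$. By~\eqref{eq:target}, both $\|K^n-K^\alpha\|_T$ and $\|D^n-D^\alpha\|_T$ are thus at most $\ep/4+o(1)$. Hence $\|\rho^n-\rho^\alpha\|_T+\|b^n-b^\alpha\|_T\le\ep$ on $G$ for large $n$. Both conclusions now follow from Lemma~\ref{lem:ball}.
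\end{proof}

\begin{remark}\label{rem:example}
Let $F$ be uniform on $[1,2]$, and let $\la=1$ on $[0,2]$ and $\la=1/4$ on $(2,3]$. Take $\alpha(u,\cdot)=1$ for $u\notin(1,2]$. The system fills at time $1$, and at time $1+v$, $0<v\le1$, fluid leaves at rate $v$. Every choice with $\int\alpha(1+v,x)F(dx)=v$ is feasible. Consider three such choices:
$$
\alpha(1+v,x)=\one_{\{x\le1+v\}},\qquad\alpha(1+v,x)=v,\qquad\alpha(1+v,x)=\one_{\{x>2-v\}} .
$$
Of the fluid admitted during $(1,2]$, they leave in service at time $3$ the amounts $\int_0^1(2v-1)^+dv=1/4$, $\int_0^1v^2dv=1/3$ and $\int_0^1v\,dv=1/2$. So $\rho^\alpha_3$ equals $1/2$, $7/12$ and $3/4$. If $\Delta_n(m_n)\to0$ with $m_n=o(\sqrt n)$, the limit is $7/12$. For $\sqrt n\ll m_n\ll n$, convex combinations of these selections show that every value in $[1/2,3/4]$ occurs as a limit in probability.
\end{remark}

\subsection{Related processes}
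\subsubsection{Integrated fraction of occupied servers}
Let $\Theta^n_t=\int_0^t\rho^n_udu$ and $\Theta_t=\int_0^t\rho_udu$. Since $\|\Theta^n-\Theta\|_T\le T\ce_n$, Theorem~\ref{thm:upper} and Corollary~\ref{cor:ergodic} apply to $\Theta^n$ as well. In particular, for an initially empty system, the fluid limit of the transitory traffic model proposed in~\cite{CH} holds for all stationary ergodic service sequences.

\subsubsection{Blocked arrivals}
The process $b^n$ is included in $\ce_n$, so the same results justify the congestion measure $b_t/\La_t$ below the threshold. Above the threshold, this measure can be wrong even when the occupancy is predicted correctly. In Remark~\ref{rem:example}, keep $\la=1$ on all of $[0,3]$. For $u\in(2,3]$, let $\alpha(u,\cdot)$ equal the departure rate at $u$, which is at most $1$. All three selections are then feasible with $\rho^\alpha_t=\min(t,1)$, while $b^\alpha_3$ equals $3/4$, $5/6$ and $1$.

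\section{Conclusions}
Under Poisson arrivals, the Volterra fluid limit of the loss model needs no independence among the service times. Equidistribution over blocks of $o(\sqrt n)$ jobs gives the weak law, and blocks of $o(\sqrt{n/\log n})$ jobs give the strong law. Neither order can be improved, even for reordered iid samples. We have not determined the best constant in the exponent $n/m^2$, or the limiting law of $\rho^n$ when $m$ is of order $\sqrt n$. Remark~\ref{rem:poisson} shows that the threshold depends on the arrival process, and finding it for renewal arrivals remains open.

\end{document}
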